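# Sparse Sampling with Width Tending to One: Planning in Large Markov Decision Processes with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that uses a generative model to implement an $\varepsilon$-optimal policy in an arbitrarily large Markov decision process with $k$ actions and discount factor $\gamma$. When $k$ is large enough relative to $\gamma$, its running time is polynomial in $1/\varepsilon$ with exponent
$$\alpha+O\!\left(\frac{\ln^2\alpha}{\ln k}\right),\qquad \alpha=\frac{\ln k}{\ln(1/\gamma)}.$$
For $\gamma\ge1/2$, it suffices that $k$ exceed a fixed polynomial in $1/(1-\gamma)$. The exponent $\alpha$ is necessary even for deterministic transitions. Thus, for every discount factor, we determine the optimal exponent up to an additive term that vanishes as $k$ grows. In the $(kC)^H$ bound of Kearns, Mansour and Ng, this amounts to replacing the width $C$ by $1+o(1)$.

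## 1 Introduction

A planner with a simulator can act well in a Markov decision process (MDP) without examining more than a tiny part of it. The sparse sampling algorithm of Kearns, Mansour and Ng [KMN98, KMN02] draws $C$ successors for each of $k$ actions, recursively to a depth $H$. Its running time $O((kC)^H)$ is independent of the number of states. The factor $k^H$ is the cost of search, and cannot be avoided. The factor $C^H$ is the cost of averaging over random transitions. Since their $C$ is polynomial in $1/\varepsilon$ and $H$ is logarithmic, this second factor is superpolynomial. We consider two questions about it:

- How many recursive samples per action does a planner need?
- How much do random transitions add to the exponent of $1/\varepsilon$?

The benchmark is $\alpha=\ln k/\ln(1/\gamma)$, the exponent of exhaustive search in a deterministic MDP. Bubeck and Munos [BM10] obtain the exponent $\max\{2,\alpha\}$ when the planner competes only with fixed action sequences. Against general policies, polynomial bounds are known when transitions have finite support or few branches are near-optimal [SKM14, GVM16], and under entropy regularization [GDM+19].

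The closest earlier results concern general transitions. Beck, Jentzen, Kleinberg and Kruse [BJKK23] proved a polynomial bound by multilevel Monte Carlo. Building on their method, Belomestny [Bel26a, Bel26b] obtained exponents of order $\ln k/(1-\gamma)$ for $\gamma\ge1/2$, which match $\alpha$ up to a constant *factor*. The exact exponents in [Bel26b] require continuity or smoothness of the transition laws.

We match $\alpha$ up to an *additive* term that tends to zero with the number of actions, and we assume nothing about the transitions. Any constant width $C>1$ would leave an additive gap of $\ln C/\ln(1/\gamma)$. Our planner must therefore dismiss almost every action after a single recursive sample, even though that sample is noisy.

Several ingredients are borrowed. We telescope across levels of accuracy, as in multilevel Monte Carlo [Gil08, BJKK23]. We reach a high quantile of the actions by random sampling, as is common for bandits with many arms [AAKA18]. We retest only candidates that survive a first look, as in sparse recovery [MN14], and we transform coins of unknown bias, in the spirit of [KO94]. We pass from values to policies by monotonicity, as in [SWWY18]. The new parts are a screening procedure that can be nested with overhead $1+o(1)$ per step, and a potential argument showing that its losses do not accumulate.

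Section 2 gives definitions. Section 3 presents the theorem, the algorithm and the lower bound. The proof of the theorem is in Appendix A.

## 2 Preliminaries

We use the model of [KMN98].

**Definition 1** *A* **Markov decision process** *has a possibly infinite state set $S$ and $k\ge2$ actions. Each pair $(s,a)$ has a next-state distribution $P_{sa}$ and a deterministic reward $R_{sa}$, with $|R_{sa}|\le R_{\max}$.*

**Definition 2** *A* **generative model** *takes a pair $(s,a)$ and returns $R_{sa}$ together with an independent draw from $P_{sa}$.*

Fix a discount factor $0<\gamma<1$, and put $V_{\max}=R_{\max}/(1-\gamma)$. We write $V^\pi$ for the expected discounted return of a policy $\pi$, and $V^*$ for the optimal value function. A randomized algorithm $\mathcal A$ that maps states to actions is a policy, with value function $V^{\mathcal A}$. Rewards and transitions are assumed measurable. Arithmetic operations, random draws and calls to the generative model take unit time.

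**Definition 3** *Let $\alpha=\ln k/\ln(1/\gamma)$, and let $\alpha_*$ be a sufficiently large absolute constant. The pair $(k,\gamma)$ has* **many actions** *if*
$$\alpha\ge\alpha_*\qquad\text{and}\qquad \alpha^{1000}\le k\le e^{\alpha^2}.$$

For each fixed $\gamma$, this holds for all sufficiently large $k$. If $\gamma\ge1/2$, then $\ln k\le\alpha\le\ln k/(1-\gamma)$. In that case it holds whenever $k\ge(2/(1-\gamma))^c$, for an absolute constant $c$.

## 3 Planning in Large MDPs with Many Actions

### 3.1 A Screening Algorithm for Planning

Our main result follows. All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1** *Suppose $(k,\gamma)$ has many actions. There is a randomized algorithm $\mathcal A$ that receives a generative model for any $k$-action MDP, a state $s$ and a tolerance $0<\varepsilon\le2V_{\max}$, and returns an action, with these guarantees:*

- *(Efficiency) Its worst-case running time is*
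$$O\!\left(k^2\left(\frac{12V_{\max}}{\varepsilon}\right)^{\alpha+O(\ln^2\alpha/\ln k)}\right).$$
*Equivalently, the time is $O(k^2(kC)^H)$, where*
$$H=\log_\gamma\frac{\varepsilon}{12V_{\max}},\qquad C=1+O\!\left(\frac{\ln^2\alpha}{\alpha}\right).$$

- *(Near-Optimality) At every state, $V^*(s)-V^{\mathcal A}(s)\le\varepsilon$.*

We first shift and rescale the rewards to lie in $[0,1-\gamma]$. Values then lie in $[0,1]$, and the tolerance becomes $\eta=\varepsilon/(2V_{\max})$. We keep this normalization from now on.

The algorithm works with increasing lower approximations $L_1\le L_2\le\cdots$ to $V^*$. We call the index a *level*. Each level costs $B$ times as much as the previous one, where $B$ is polynomial in $\alpha$, and $J$ levels cost slightly more than a factor $k$. At level $x$, with $y=x-J$, we can therefore afford:

- accurate estimates for all actions at levels below $y$;
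- accurate estimates for a small fraction of the actions at level $y+7$;
- about one noisy sample for each action at level $y$.

Consider an optimal action. If it does not stand out at level $y+7$, a random sample of actions contains an adequate substitute. If it stood out at a recent level below $y$, we can put it on a short list. Only the levels at which it newly stands out are difficult, and these are far apart.

For those levels we use screening. A recursive sample is a bit, or *flag*, whose probability is comparable to the gain from level $y-1$ to level $y$. An action receives further attention only if it raises a flag. The random sample tells us how often ordinary actions will do so, and we set the sensitivity of the follow-up test so that they add little to the cost.

Screening loses some value. However, the loss is at most a fixed multiple of the gain achieved by the random sample, and that gain is available seven levels early. A suitable weighted sum of errors over consecutive levels lets the early gain pay for the loss.

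The parameters are
$$J=\left\lfloor\frac{\ln k}{50\ln\alpha}\right\rfloor,\qquad e^{-\theta J}=\gamma(1+\alpha^{-2}),\qquad \omega=\frac{e^\theta-1}{2},\qquad \beta=8\omega,$$
$$\Lambda=600\ln\alpha,\qquad \delta=201\Lambda\beta,\qquad B=(k(1+\delta))^{1/J},\qquad \rho=\lceil B^9\rceil,$$
$$W=\lceil(\ln8)/\theta\rceil,\qquad D=W+7,\qquad \mu=\alpha^{-3},\qquad \sigma=\alpha^{-5},\qquad N_0=\lceil\alpha^{23}\rceil.$$
The target error at level $x$ is $\lambda_x=6e^{-\theta x}$. Gains at that level are measured in units of $w_x=40\lambda_x$. Figure 1 gives the procedures. All recursive calls use fresh randomness.

---

**Function EstimateL$(z,s)$.** For $1\le i\le z$, let $Y_i$ be the average of $N_04^{z-i}$ calls to **Increment**$(i,s)$. Return $-1+\sum_{i=1}^z w_iY_i$.

**Function EstimateQ$(z,s,a)$.** Form the $Y_i$ in the same way, but make each call at its own fresh state $s'\sim P_{sa}$. Return $R_{sa}+\gamma(-1+\sum_{i=1}^z w_iY_i)$. We denote the result by $\hat Q_z(a)$.

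**Function Prepare$(x,s)$.** Put $y=x-J$ and $w=w_x$.

1. Compute $\hat Q_z(a)$ for all $a$ and all $y-D\le z<y$. Let $A_{\rm top}$ contain, for each such $z$, the $\rho$ actions with the largest estimates.
2. Draw $\lceil k/B^8\rceil$ uniform actions with replacement, forming $A_{\rm rand}$. Compute $u=\max_{a\in A_{\rm rand}}\hat Q_y(a)$.
3. Compute $\ell=\textbf{EstimateL}(x-1,s)+2\mu w$, and then
$$\nu=\max\Big\{\ell,\ \max_a\hat Q_{y-1}(a),\ \max_{a\in A_{\rm top}\cup A_{\rm rand}}\hat Q_{y+7}(a)\Big\},\qquad p=\min\Big\{\frac{\nu-\ell}{w},\frac14\Big\}.$$
4. For each $a$, set $d_a=(u-\hat Q_{y-1}(a))_+/w+3\sigma$ and $t_a=d_a/(6\beta)$. A *probe* of $a$ draws $s'\sim P_{sa}$ and returns **Flag**$(y,s',t_a)$.
5. *(Performed for an action only when first needed, and then stored.)* Compute a fresh $\hat Q_y(a)$ and the average $\hat g_a$ of $N_0$ probes. The *label* of $a$ is
$$h_a=\min\{(\hat Q_y(a)-\nu)/w-6t_a,\ 1/4\}$$
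if this number is at least $\sigma$, and is $0$ otherwise.

**Function Try$(a)$.**

1. If $t_a>1$, fail. Otherwise probe $a$ once, and fail if the result is $0$.
2. Make $n_a=\lceil\Lambda/t_a\rceil$ more probes. Fail if fewer than $n_at_a/2$ return $1$.
3. Obtain the label. Fail if $h_a=0$. Otherwise succeed with probability $h_a/\max\{h_a,\hat g_a\}$.

**Function Search$(t)$.** Rank actions by decreasing label, breaking ties by index. A *sweep* runs **Try** on every action and reports the highest-ranked success, if any.

1. Make one sweep. Return $0$ unless it reports an action $a$ with $h_a\ge t$.
2. Make up to $\lceil\Lambda/h_a\rceil$ more sweeps. Return $0$ as soon as one reports an action ranked above $a$. If none does, return $1$.

**Function Increment$(x,s)$.** If $x\le0$, return $0$. Otherwise run **Prepare**$(x,s)$ and return $p+\textbf{Search}(\sigma)$.

**Function Flag$(x,s,t)$.** If $x\le0$, return $0$. Otherwise run **Prepare**$(x,s)$. With probability $2p$ return $1$, and otherwise return **Search**$(t)$.

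**Algorithm $\mathcal A(s)$.** Let $x$ be the least integer with $\lambda_x\le\eta$. An *attempt* computes $\hat Q_{x-J+7}(a)$ for all $a$ and selects a maximizer. Abort an attempt after time $2kB^{x+8}$. Return the action from the first completed attempt, or an arbitrary action if $\lceil\log_2(2/(\sigma w_x))\rceil$ attempts are all aborted.

*Figure 1: The planning algorithm. **Try** and **Search** use the data of the enclosing call to **Prepare**.*

---

### 3.2 Lower Bounds and Limitations

The hidden-leaf argument of [KMN02] shows that the leading term of our exponent is necessary. We include it for completeness.

**Proposition 2** *Suppose $h=\lfloor\log_\gamma(\varepsilon/V_{\max})\rfloor\ge1$. If a planner is $\varepsilon$-optimal in every deterministic $k$-action MDP and makes at most $n$ calls per state, then $n\ge(k^h/2-1)/h$.*

**Proof:** Take a complete $k$-ary tree of depth $h$ with absorbing leaves and zero rewards. Follow the planner from the root for $h$ steps. It queries or reaches at most $hn+1$ leaves, so some leaf is queried or reached with probability at most $(hn+1)/k^h$.

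Give that leaf reward $1-\gamma$ per step. The execution is unchanged until the leaf is queried or reached. The planner's value is therefore at most $\gamma^h(hn+1)/k^h$, while the optimal value is $\gamma^h\ge2\eta$. Hence $(hn+1)/k^h\ge1/2$. $\square$

Let $n(\varepsilon)$ be the least number of calls per state that suffices for $\varepsilon$-optimal planning in all $k$-action MDPs. Define the optimal exponent by $\alpha_{\rm opt}(k,\gamma)=\limsup_{\varepsilon\to0}\ln n(\varepsilon)/\ln(1/\varepsilon)$. Theorem 1 and Proposition 2 give the following.

**Corollary 3** *If $(k,\gamma)$ has many actions, then $0\le\alpha_{\rm opt}-\alpha\le O(\ln^2\alpha/\ln k)$. In particular, for every $0<\gamma<1$,*
$$\lim_{k\to\infty}\left(\alpha_{\rm opt}(k,\gamma)-\frac{\ln k}{\ln(1/\gamma)}\right)=0.$$

The discount factor need not be fixed. For $\gamma\ge1/2$ and $k\ge(2/(1-\gamma))^c$, the gap is $O(\ln\frac2{1-\gamma})$, although $\alpha$ is of order $\ln k/(1-\gamma)$. The gap tends to zero whenever $\ln k/\ln^2\frac2{1-\gamma}\to\infty$.

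For smaller $k$, we can duplicate actions until Definition 3 applies. The resulting bound is polynomial in $1/\varepsilon$ for every $k$ and $\gamma$, so it still improves the dependence on $\varepsilon$ in [KMN98]. We claim no improvement over [Bel26a, Bel26b] in that range. Our constants are also far too large for practical use.

## Appendix A: Proof of Theorem 1

We first bound the cost of the procedures, then their accuracy, and finally the value of the policy. Numerical inequalities use $\alpha\ge\alpha_*$ without further comment. The parameter definitions give
$$J\ge20,\qquad \frac{49\ln\alpha}{\alpha}\le\theta\le\frac{53\ln\alpha}{\alpha},\qquad 4\theta\le\beta\le5\theta,\qquad \delta=O\Big(\frac{\ln^2\alpha}{\alpha}\Big),$$
$$\alpha^{50}\le B\le\alpha^{53},\qquad k\ge B^{20}/2,\qquad 8\le W<D\le\alpha,\qquad e^{\theta D}\le10.$$
We also have $1-\gamma\ge1/(2\alpha)$ and $w_{z+J}=\gamma(1+\alpha^{-2})w_z$.

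The approximations are defined as exact expectations of the procedures:
$$\Delta_x(s)=\mathbf E[\textbf{Increment}(x,s)],\qquad L_x(s)=-1+\sum_{i=1}^xw_i\Delta_i(s),$$
$$Q_x(s,a)=R_{sa}+\gamma\,\mathbf E_{s'\sim P_{sa}}[L_x(s')].$$
Level $x$ calls only lower levels, so these are well defined. Since **Increment** takes values in $[0,2]$, both $L_x$ and $Q_x$ are nondecreasing in $x$. For $x\le0$ we have $L_x=-1$. When $s$ is fixed, we write $Q_z(a)$ for $Q_z(s,a)$, and $Q_z^{(\rho)}$ for the $\rho$th largest of these $k$ numbers.

### A.1 Estimates and Records

**EstimateL** and **EstimateQ** are unbiased. The squared ranges of the independent summands in **EstimateL**$(z,s)$ add up to at most
$$\sum_{i=1}^z\frac{4w_i^2}{N_04^{z-i}}\le\frac{8w_z^2}{N_0}.$$
For **EstimateQ** the bound is multiplied by $\gamma^2$. Since $\gamma w_z\le w_{z+J}$, Hoeffding's inequality gives, for every $\xi>0$,
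$$\Pr\big[|\hat Q_z(a)-Q_z(a)|>\xi\sigma^2w_{z+J}\big]\le2e^{-\xi^2\alpha^3/4}.\tag{1}$$
The same bound holds for **EstimateL**, with $w_z$ in place of $w_{z+J}$.

Fix a call to **Prepare**$(x,s)$, and let $g_a$ be the probability that a probe of $a$ returns $1$, given $t_a$. The *record* of the call consists of the outcomes of Steps 1–5. For the analysis, we imagine that Step 5 has been drawn in advance for every action, although its cost is paid only when it is used. A record is *good* if:

- each estimate $\hat Q_z(a)$ has error at most $\sigma^2w_{z+J}$;
- the estimate of $L_{x-1}(s)$ has error at most $\sigma^2w_{x-1}$;
- $|\hat g_a-g_a|\le\sigma^2$ for every $a$;
- for each $y-1\le z\le y+7$, some $a\in A_{\rm rand}$ has $Q_z(a)\ge Q_z^{(\rho)}$.

In a good record, all estimates of $Q$ and $L$ have error at most $\sigma w$. For each $z$, the last condition fails with probability at most $(1-\rho/k)^{k/B^8}\le e^{-B}$. There are $O(k\alpha)$ estimates and $k\le e^{\alpha^2}$, so
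$$\Pr[\text{the record is bad}]\le e^{-\alpha^2}.\tag{2}$$

Write $h^*=\max_ah_a$, and let $f(t)$ be the probability that **Search**$(t)$ returns $1$, given the record. For every record and every $t\ge\sigma$, we have $f(t)\le f(\sigma)$.

### A.2 The Cost of Screening

The important feature of the next lemma is the leading coefficient $1$ in part (c). A flag has appreciable extra cost only at states that have an appreciable gain.

**Lemma 4** *For all $x\ge1$, all states $s$ and all $t\ge\sigma$:*

*(a) On a good record, $f(t)=0$ if $h^*<t$, and $|f(t)-h^*|\le3\sigma h^*$ otherwise.*

*(b) $\Delta_x(s)-3t\le\Pr[\textbf{Flag}(x,s,t)=1]\le2\Delta_x(s)$.*

*(c) The expected time of $\textbf{Flag}(x,s,t)$ is at most $kB^x(1+10\Lambda\Delta_x(s)/t)$.*

*(d) The expected time of $\textbf{Increment}(x,s)$ is at most $\alpha kB^x$.*

Labels are either $0$ or at least $\sigma$. Thus (a) implies, on every good record,
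$$|f(\sigma)-h^*|\le3\sigma h^*\le\sigma.\tag{3}$$

**Proof:** We use induction on $x$. At levels $x\le0$, part (b) is trivial and both procedures take constant time. Put $m_a=\mathbf E_{s'\sim P_{sa}}[\Delta_y(s')]$. By the definitions and the induction hypothesis,
$$\frac{Q_y(a)-Q_{y-1}(a)}{w}=\frac{m_a}{1+\alpha^{-2}},\qquad m_a-3t_a\le g_a\le2m_a.\tag{4}$$
Here we used $t_a\ge\sigma$.

*Part (a).* Fix a good record, and let $\pi_a$ be the success probability of **Try**$(a)$. It is zero when $h_a=0$. If $h_a>0$, then $\nu\ge\hat Q_{y-1}(a)$ gives $h_a+6t_a\le m_a+2\sigma$. By (4),
$$g_a\ge h_a+t_a.$$
It follows that $t_a\le1$, that $\hat g_a\ge h_a$, and that $|\hat g_a/g_a-1|\le\sigma$. By the Chernoff bound, Step 2 of **Try** fails with probability at most $e^{-\Lambda/8}$. Hence
$$|\pi_a-h_a|\le2\sigma h_a.\tag{5}$$

If $h^*<t$, the search returns $0$. Otherwise, number the actions with positive labels $1,2,\ldots$ in rank order. The first sweep reports action $1$ with probability $\pi_1$, and the search then returns $1$.

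Suppose it reports $i\ge2$. Each of the $i-1$ higher-ranked actions succeeds independently in each later sweep, with probability at least $h_i/2$. The search therefore returns $1$ with probability at most $e^{-(i-1)\Lambda/2}$. Together these cases contribute at most
$$\sum_{i\ge2}2h^*e^{-(i-1)\Lambda/2}\le\sigma h^*.$$
With (5), this proves (a).

*Part (b).* Given the record, the flag probability is $2p+(1-2p)f(t)$. This is at most $2(p+f(\sigma))$, whose mean is $2\Delta_x(s)$.

On a good record, (a) gives $f(t)\le1/2$ and $f(t)\ge f(\sigma)-2t$. The flag probability is then at least $p+f(t)\ge p+f(\sigma)-2t$. Bad records subtract at most $2e^{-\alpha^2}\le t$ from the expectation. This proves (b).

*The number of sweeps.* A search never makes more than $1+\lceil\Lambda/\sigma\rceil\le\alpha^6$ sweeps. If $h^*<t$, it makes one.

Consider a good record with $h^*\ge t$. Let $F_i$ be the probability that at least one of the actions $1,\ldots,i$ succeeds in a sweep. The first sweep reports $i$ with probability $F_i-F_{i-1}$. For $i\ge2$, the expected wait for a higher-ranked action is $1/F_{i-1}$. Also, (5) gives $F_i-F_{i-1}\le\pi_i\le2\pi_1\le2F_{i-1}$. Since $v\le2\ln(1+v)$ on $[0,2]$, the expected number of additional sweeps is at most
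$$\pi_1\Big\lceil\frac{\Lambda}{h_1}\Big\rceil+\sum_{i\ge2}\frac{F_i-F_{i-1}}{F_{i-1}}\le4\Lambda+2\ln\frac1{\pi_1}\le5\Lambda.$$
By (3), on every good record the expected total number of sweeps is thus at most
$$1+5\Lambda\,\mathbf 1[h^*\ge t]\le1+10\Lambda f(\sigma)/t.\tag{6}$$

*The cost of preparation.* Put $U=kB^y$. Then $kB^x=(1+\delta)kU$. Since $y\ge1-J$, we have $U\ge B/2$, so constant overheads are negligible relative to $U$.

By (d) at lower levels, an estimate at level $z<x$ takes expected time at most $\alpha^{25}kB^z+O(1)$. Step 1 of **Prepare** estimates $k$ actions at levels below $y$, and uses linear-time selection. Steps 2 and 3 estimate $O(k/B^8+D\rho)=O(k/B^8)$ actions at levels at most $y+7$, and make one estimate at level $x-1$. Steps 1–4 therefore have expected cost
$$O(\alpha^{25}kU/B+kD)\le kU/\alpha^2.$$

*The cost of a sweep, excluding labels.* By (c) at level $y$, a probe of $a$ has expected cost at most
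$$U(1+10\Lambda m_a/t_a)+O(1)\le\alpha^6U.$$
So every call to **Try** has expected cost at most $\alpha^{12}U$, whatever the record.

Call $a$ *ordinary* if $Q_y(a)\le Q_y^{(\rho)}$. Fewer than $\rho$ actions are not ordinary. Suppose Steps 1–4 satisfy the conditions for a good record. For ordinary $a$, we then have $Q_y(a)\le u+\sigma w$, and hence $Q_y(a)-Q_{y-1}(a)\le d_aw$. By (4),
$$m_a\le12\beta t_a,\qquad g_a\le24\beta t_a.\tag{7}$$

An ordinary action with $t_a\le1$ thus receives at most $1+g_an_a\le1+48\Lambda\beta$ probes in expectation. Each has expected cost at most $U(1+130\Lambda\beta)$, and the later probes are independent of the one that triggers them. Actions with $t_a>1$ cost $O(1)$ each. The actions that are not ordinary cost at most $\rho\alpha^{12}U\le kU/\alpha^2$ in total. Given a good record, a sweep therefore has expected cost at most
$$kU(1+200\Lambda\beta).\tag{8}$$

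*The cost of labels.* Computing one label takes expected time at most $\alpha^{30}U$. Imagine generating Steps 1 and 2 of **Try** for all $\alpha^6$ possible sweeps. Given Steps 1–4 of **Prepare**, these outcomes are independent of the label computations. A label is computed only if its action passes both steps in one of these sweeps.

Under (7) we have $g_a\le t_a/4$. By the Chernoff bound, an ordinary action passes Step 2 with probability at most $e^{-\Lambda/12}=\alpha^{-50}$. The total expected cost of labels is consequently at most
$$\big(k\alpha^{-44}+\rho+ke^{-\alpha^2}\big)\alpha^{30}U\le kU/\alpha^2.$$

*Parts (c) and (d).* Sweeps on bad records contribute at most $e^{-\alpha^2}\alpha^{18}kU\le kU/\alpha^2$. Given a good record, the sweeps are independent and identically distributed, and their number is a stopping time. By Wald's identity we may multiply (6) by (8). Since $\mathbf E f(\sigma)\le\Delta_x(s)$, the expected time of **Flag** is at most
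$$kU\Big[3\alpha^{-2}+(1+200\Lambda\beta)\Big(1+\frac{10\Lambda\Delta_x(s)}t\Big)\Big]\le(1+\delta)kU\Big(1+\frac{10\Lambda\Delta_x(s)}t\Big).$$
This is (c). Using the bound $1+5\Lambda$ from (6) gives (d). $\square$

### A.3 The Gain at One Level

We next show that each $L_x$ stays slightly below a Bellman backup. This will also let us convert it into a policy.

**Lemma 5** *For all $x\ge0$ and all $s$,*
$$L_x(s)\le\max_aQ_{x-J+7}(s,a)-\mu w_x.$$
*In particular, $L_x\le V^*$.*

**Proof:** For $x=0$, use $Q_z\ge-\gamma$ and $\mu w_0\le1-\gamma$.

For $x\ge1$, put $\bar Q=\max_aQ_{y+7}(a)$. On a good record, $\nu+wh^*\le\max\{\ell,\bar Q+\sigma w\}$. By (3),
$$w(p+f(\sigma))\le(\bar Q+\sigma w-\ell)_++\sigma w\le(\bar Q-2\mu w-L_{x-1}(s))_++3\sigma w.$$
Taking expectations and using (2),
$$L_x(s)\le\max\{L_{x-1}(s),\ \bar Q-2\mu w\}+4\sigma w.$$
By induction and monotonicity, $L_{x-1}(s)\le\bar Q-\mu e^\theta w$. The maximum is therefore at most $\bar Q-\mu(1+\theta)w$. Since $4\sigma\le\mu\theta$, the first claim follows. The second follows by induction from the Bellman equation, because $x-J+7<x$. $\square$

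For a bound in the other direction, define the *reach* of a record as
$$r=\max\Big\{\nu,\ \max_a\big(\hat Q_y(a)-6t_aw\big)\Big\},$$
where the estimates are those of Step 5.

**Lemma 6** *Let $x\ge1$, and let $v$ be a number with $v\le L_{x-1}(s)+w/4$. Let $Z\le v$ be a bounded function of the record such that $r\ge Z-\mu w/4$ on good records. Then $L_x(s)\ge\mathbf E Z-3\mu w$.*

**Proof:** Fix a good record. If $p$ or $h^*$ equals $1/4$, then $\ell+w(p+h^*)\ge v\ge Z$. Otherwise $\ell+wp=\nu$, and the definition of the labels gives $\nu+wh^*\ge r-\sigma w$. In either case, (3) yields
$$w(p+f(\sigma))\ge Z-\ell-\mu w/4-2\sigma w\ge Z-L_{x-1}(s)-(9\mu/4+3\sigma)w.$$
On a bad record the left side is nonnegative, while $Z-L_{x-1}(s)\le w/4$. Taking expectations and using (2) completes the proof. $\square$

Now fix a state $s$ and an action $a^*$, and write $q_z=Q_z(s,a^*)$. Call an integer $z$ *high* if
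$$q_z>Q_z^{(\rho)}+2\sigma^2w_{z+J}.$$
Call $j$ *critical* if it is high and none of $j-D,\ldots,j-1$ is high. These notions do not depend on the algorithm's random choices. Distinct critical levels differ by more than $D$. Define
$$X_j=\Big(\max_{a\in A_{\rm rand}}Q_j(a)-q_{j-1}\Big)_+.$$
The distribution of $X_j$ is the same in records of every level, since that of $A_{\rm rand}$ is.

**Lemma 7** *A good record at level $x=y+J$ has the following properties.*

*(a) If $[y,y+7]$ contains no critical level, then $r\ge q_{y+7}-2\sigma w$.*

*(b) If $j\in[y,y+7]$ is critical, then $r\ge q_{j-1}+X_j-2\sigma w$.*

*(c) In all cases, $r\ge q_y-X_y/\beta-6\sigma w/\beta$.*

**Proof:** If $z\in[y-1,y+7]$ is not high, then goodness gives
$$\max_{a\in A_{\rm rand}}Q_z(a)\ge Q_z^{(\rho)}\ge q_z-\sigma w.\tag{9}$$

For (a), suppose first that some $z\in[y-D,y-1]$ is high. Then $\hat Q_z(a^*)$ exceeds the estimate of every action with $Q_z(a)\le Q_z^{(\rho)}$. Fewer than $\rho$ actions remain, so $a^*\in A_{\rm top}$ and $\nu\ge q_{y+7}-\sigma w$.

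If no such $z$ is high, the first high level in $[y,y+7]$ would be critical. So $y+7$ is not high, and (9) gives $\nu\ge q_{y+7}-2\sigma w$.

For (b), level $j-1$ is not high. By (9) and monotonicity,
$$\max_{a\in A_{\rm rand}}Q_j(a)\ge q_{j-1}+X_j-\sigma w.$$
Since $j\le y+7$, the number $\nu$ is at least this maximum minus $\sigma w$.

For (c), goodness gives $d_{a^*}w\le X_y+5\sigma w$. Substitute this into $r\ge\hat Q_y(a^*)-d_{a^*}w/\beta$. $\square$

Each of the error terms $2\sigma w$ and $6\sigma w/\beta$ is at most $\mu w/4$, as Lemma 6 requires.

### A.4 The Losses Do Not Accumulate

For a sequence $T$ indexed by the integers, define
$$\Psi_b(T)=T(b)+\beta T(b+1)+\omega\sum_{i=2}^WT(b+i).$$
The weights sum to at most $3$. In the next lemma, $T$ and $T'$ represent the errors before and after a backup, and $j$ represents a critical level.

**Lemma 8** *Let $T$ be nonnegative and nonincreasing, with $\Psi_i(T)\le\gamma\lambda_i$ for every integer $i$. Fix integers $j\ge b$ and a number $d\ge0$. Suppose that, for $b\le y\le b+W$,*
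$$\begin{aligned}
T'(y)&\le T(y+7)&&\text{if }j\notin[y,y+7],\\
T'(y)&\le T(j-1)-d&&\text{if }j\in[y,y+7],\\
T'(y)&\le T(j)+d/\beta&&\text{if }y=j.
\end{aligned}\tag{10}$$
*Then $\Psi_b(T')\le\gamma\lambda_b$.*

**Proof:** Note that $T(i)\le\gamma\lambda_i$ for every $i$. There are three cases.

*Case $j>b+7$.* For $y\notin\{j-1,j\}$, we have $T'(y)\le T(y+1)$. Each of the two exceptional terms, if present, has weight $\omega$ and is at most $T(j-1)\le\gamma\lambda_{b+1}$. Hence
$$\Psi_b(T')\le\Psi_{b+1}(T)+2\omega\gamma\lambda_{b+1}\le e^\theta\gamma\lambda_{b+1}=\gamma\lambda_b.$$

*Case $b<j\le b+7$.* Here $T'(b)\le T(b)-d$ and $T'(j)\le T(j)+d/\beta$. At every other index, $T'(y)\le T(y)$. The weight at $j$ is at most $\beta$, so $\Psi_b(T')\le\Psi_b(T)$.

*Case $j=b$.* The last two inequalities in (10) give $(1+\beta)T'(b)\le T(b-1)+\beta T(b)$. Also,
$$\beta T'(b+1)\le8\omega T(b+8)\le\omega\sum_{i=1}^8T(b+i).$$
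Therefore
$$\begin{aligned}
\Psi_b(T')&\le\frac{T(b-1)+\beta T(b)}{1+\beta}+\omega\sum_{i=1}^{W+7}T(b+i)\\
&=\frac{\Psi_{b-1}(T)}{1+\beta}+\frac{\beta\omega}{1+\beta}\sum_{i=1}^{W-1}T(b+i)+\omega\sum_{i=W}^{W+7}T(b+i).
\end{aligned}$$
Now $e^\theta=1+2\omega$, $\ \omega\sum_{i\ge1}e^{-\theta i}=1/2$, and $e^{-\theta W}\le1/8$. It follows that
$$\Psi_b(T')\le\gamma\lambda_b\left(\frac{1+6\omega}{1+8\omega}+\omega\right)\le\gamma\lambda_b,$$
because $\omega\le1/8$. $\square$

**Lemma 9** *For every $x$ and $s$, we have $V^*(s)-L_x(s)\le\lambda_x$.*

**Proof:** Define value iterates by $V_0=-1$ and
$$V_{n+1}(s)=\max_a\{R_{sa}+\gamma\,\mathbf E_{s'\sim P_{sa}}V_n(s')\}.$$
They converge to $V^*$. Put $T_{n,s}(x)=(V_n(s)-L_x(s))_+$, a nonincreasing sequence with values in $[0,2]$. It suffices to prove
$$\Psi_b(T_{n,s})\le\lambda_b\qquad\text{for all }n,s,b.\tag{11}$$

We use induction on $n$. For $n=0$ the sequence is zero. Assume (11) for $n$, and fix $s$. Let $v=V_{n+1}(s)$, let $a^*$ attain the maximum defining it, and put
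$$T(z)=\gamma\,\mathbf E_{s'\sim P_{sa^*}}T_{n,s'}(z).$$
Then $q_z\ge v-T(z)$. By linearity, $\Psi_i(T)\le\gamma\lambda_i$ for all $i$.

We now use a second induction, on $b$. For $b\le0$, we have $\Psi_b(T_{n+1,s})\le6\le\lambda_b$. Let $b\ge1$, and assume the claim for $b-1$. For each $x\in[b,b+W]$,
$$v-L_{x-1}(s)\le T_{n+1,s}(b-1)\le\lambda_{b-1}\le10\lambda_x=w_x/4.$$
So Lemma 6 is available at all these levels.

The interval $[b-J,\ b-J+W+7]$ contains at most one critical level. Call it $j$, and take $j=b-J+W+8$ if there is none. Put
$$\bar X=\min\{X_j,T(j-1)\},\qquad d=\mathbf E\bar X.$$
The number $d$ does not depend on $x$. With $y=x-J$, we apply Lemma 6 to the following choices of $Z$, each of which is at most $v$.

- If $j\notin[y,y+7]$, take $Z=v-T(y+7)$ and use Lemma 7(a).
- If $j\in[y,y+7]$, take $Z=v-T(j-1)+\bar X$ and use Lemma 7(b).
- If $y=j$, also take $Z=v-T(j)-\bar X/\beta$. On records with $\bar X=X_j$, use Lemma 7(c). On the others, Lemma 7(b) gives $r\ge v-2\sigma w$, which suffices.

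The right sides of (10) are nonnegative, and $w_x\le w_b$. Hence the sequence
$$T'(y)=T_{n+1,s}(y+J)-3\mu w_b$$
satisfies (10) on the window starting at $b-J$. Lemma 8 now gives
$$\Psi_b(T_{n+1,s})\le\gamma\lambda_{b-J}+9\mu w_b=\lambda_b\left(\frac1{1+\alpha^{-2}}+360\alpha^{-3}\right)\le\lambda_b.$$
This completes both inductions. $\square$

### A.5 From Values to a Policy

**Proof of Theorem 1:** Let $x\ge1$ be the level chosen by $\mathcal A$, and put $z=x-J+7$. By the cost bound for estimates in Section A.2, an uninterrupted attempt has expected time at most $kB^{x+8}$. By Markov's inequality, each attempt completes with probability at least $1/2$.

Applying a union bound to (1) and integrating over $\xi$ gives
$$\mathbf E\max_a|\hat Q_z(a)-Q_z(a)|\le2\sigma^2w_x.$$
An uninterrupted attempt therefore selects an action whose $Q_z$-value is, in expectation, within $4\sigma^2w_x$ of the maximum. Conditioning on completion at most doubles this loss.

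All attempts are aborted with probability at most $\sigma w_x/2$. The loss is then at most $2$, since $-1\le Q_z\le1$ by Lemma 5. The total expected loss is thus at most $(8\sigma^2+\sigma)w_x\le\mu w_x$. By monotonicity and Lemma 5, at every state,
$$\mathbf E_{a\sim\mathcal A(s)}\Big[R_{sa}+\gamma\,\mathbf E_{s'\sim P_{sa}}L_x(s')\Big]\ge\max_aQ_z(s,a)-\mu w_x\ge L_x(s).$$
Iterating this inequality gives $V^{\mathcal A}\ge L_x$. Lemma 9 then gives $V^{\mathcal A}\ge V^*-\eta$, which is the near-optimality claim.

For the running time, put $\kappa=(\ln B)/\theta$. The choice of $x$ gives $B^{x-1}\le(6/\eta)^\kappa$. The number of attempts is $O(\ln\alpha+\ln(1/\eta))$, and $\ln(1/\eta)\le(\ln k)\,\eta^{-1/\ln k}$. Since $B^9\le\alpha^{477}$, $\ln k\le\alpha^2$ and $k\ge\alpha^{1000}$, the total time is
$$O\big(k^2(6/\eta)^{\kappa+1/\ln k}\big).$$
Finally, $6/\eta=12V_{\max}/\varepsilon$, and
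$$\kappa=\frac{\ln k+\ln(1+\delta)}{\ln(1/\gamma)-\ln(1+\alpha^{-2})}\le\alpha\,\frac{1+\delta/\ln k}{1-1/(\alpha\ln k)}=\alpha+O\!\left(\frac{\ln^2\alpha}{\ln k}\right).$$
This proves the first form of the efficiency claim. The second follows from $12V_{\max}/\varepsilon=\gamma^{-H}$ and $\ln(1/\gamma)=(\ln k)/\alpha$. $\square$
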